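# Approximating All Effective $p$-Resistances in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that approximating the effective $p$-resistance between all pairs of vertices is almost as cheap as computing it for one pair. The $p$-resistance interpolates between minimum cuts and shortest paths, which makes it attractive for clustering. For $p\ne2$, however, accurate values have required a separate nonlinear optimization for each pair. For every fixed $1<p<\infty$ and every graph with $n$ vertices, $m$ edges and polynomially bounded weights, we build in time $m^{1+o(1)}$ an oracle of size $n^{1+o(1)}$. It returns any $p$-resistance within a factor $1+o(1)$ in time $O((\log\log n)^2)$. We also show that vertex labels of polylogarithmic length determine all $p$-resistances to any fixed relative accuracy. The proofs replace linearity by an approximate reciprocity law for the graph $p$-Laplacian, whose constants depend only on $p$. Finally, we apply the oracle to multi-class clustering.

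## 1 Introduction

Many clustering methods on graphs start from a distance between vertices. The effective $p$-resistance $r_{G,p}$ provides a family of such distances (Herbster & Lever, 2009; Alamgir & von Luxburg, 2011). Its $1/(p-1)$-th power is a metric (Herbster, 2010). It reflects minimum cuts when $p$ is close to $1$ and shortest paths when $p$ is large.

This paper considers how to obtain the $p$-resistance for all pairs. Saito & Herbster (2023) identified this as the computational obstacle to clustering by $p$-resistance. They proposed the surrogate $\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p$, where $L$ is the graph Laplacian and $1/p+1/q=1$. The surrogate is exact on trees. On general graphs two difficulties remain: i) its approximation factor depends on the graph and cannot be reduced by further computation, and ii) it takes $O(n^3)$ time to prepare and $O(m)$ time per pair. Kalman & Krauthgamer (2021) likewise asked for all-pairs algorithms, oracles and small sketches for general $p$.

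Satisfactory answers are known at two values of $p$. The case $p=1$ has the Gomory–Hu tree, and the case $p=2$ has the sketch of Spielman & Srivastava (2011). The first rests on uncrossing cuts and the second on linearity. For other $p$, the best method we know of for a $(1+\varepsilon)$-approximation solves one optimization problem per pair. This takes at least cubic time, even on sparse graphs.

Our main result, Thm. 4.5, removes both difficulties for every fixed $p\in(1,\infty)$. After $m^{1+o(1)}$ preprocessing time, a query returns

$$\hat r(i,j)=(1\pm o(1))\,r_{G,p}(i,j)\quad\text{in time } O((\log\log n)^2).$$

The idea is as follows. When $p=2$, the potential that a unit current from $i$ creates at $j$ equals the potential that a unit current from $j$ creates at $i$. This symmetry fails for $p\ne2$. We prove that a weak form survives on every graph: if one of the two potentials is small, so is the other, and the resistances add in series through the ground. We then show that suitable grounds, which we call hubs, can be added to any graph with negligible distortion. It follows that contracting $K$ vertices changes the metric in a way that a table with about $K$ rows describes. We contract a nested sequence of random sets, compute these tables locally, and add up the changes.

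This paper contributes: i) a reciprocity law and a hub structure for $p$-resistance, ii) an almost-linear-time $(1+o(1))$-approximate oracle, iii) distance labels of polylogarithmic length, and iv) clustering guarantees in terms of the true $p$-resistance. *The proofs are collected in the Appendix.*

## 2 Preliminaries

We fix $p\in(1,\infty)$ and $q=p/(p-1)$. The letters $C,c$ denote positive constants that depend only on $p$ and may change between occurrences. Graphs are connected and undirected, with positive weights $w_e$. Auxiliary graphs may have parallel edges.

The *$p$-energy* of $u\in\mathbb R^V$ is $S(u)=\sum_{e=\{x,y\}}w_e|u(x)-u(y)|^p$, and the *graph $p$-seminorm* is $\|u\|=S(u)^{1/p}$. We define

$$r_{G,p}(i,j)=\big(\min\{S(u):u(i)-u(j)=1\}\big)^{-1},\qquad \rho=\rho_G=r_{G,p}^{1/(p-1)}.$$

With $\rho(i,i)=0$, the function $\rho$ is a metric (Herbster, 2010; Kalman & Krauthgamer, 2021). Multiplying all weights by $R^{p-1}$ divides $\rho$ by $R$. By definition,

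$$|u(i)-u(j)|\le\rho(i,j)^{1/q}\|u\|. \tag{1}$$

We regard each edge as a unit interval with measure $w_e\,dt$, and extend vertex functions linearly. For Lipschitz functions on this space, put $S(u)=\int|u'|^p$ and $S(u;\phi)=\int|u'|^{p-2}u'\phi'$. Restricting a function to the vertices does not increase its energy, and neither does composing it with a 1-Lipschitz map. For the pointwise maximum and minimum,

$$S(u\vee v)+S(u\wedge v)=S(u)+S(v). \tag{2}$$

The *$p$-Laplacian* of a vertex function $u$ is given by $S(u;\phi)=\sum_x\Delta_pu(x)\phi(x)$. The *Green function* $g_i^z$ solves $\Delta_pg=\mathbf e_i-\mathbf e_z$ with $g(z)=0$. It maximizes the concave functional

$$J_{iz}(u)=\frac{p\,(u(i)-u(z))-S(u)}{p-1},\qquad\text{and}\qquad \max J_{iz}=g_i^z(i)=S(g_i^z)=\rho(i,z).$$

We write $G/Z$ for the graph with the set $Z$ contracted, and identify functions on $G/Z$ with functions on $G$ that are constant on $Z$. The change of the metric is $D_Z=\rho_G-\rho_{G/Z}\ge0$. The following facts are standard.

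**Lemma 2.1.**

(a) If $u\le v$ on a nonempty set $A$ and $\Delta_pu\le\Delta_pv$ off $A$, then $u\le v$. In particular, $0\le g_i^z\le\rho(i,z)$, contracting more vertices into $z$ cannot increase $g_i^z$, and

$$g_i^z(j)\,g_j^z\le\rho(j,z)\,g_i^z, \tag{3}$$
$$-g_j^z\le g_i^j-g_i^j(z)\le g_i^z. \tag{4}$$

(b) If $g_i^j$ varies by at most $\theta$ on $Z$, then $D_Z(i,j)\le q\theta$.

(c) If $\rho(i,j)\le C$ and $J_{ij}(u)=\rho(i,j)-t$ with $t\le C$, then $\|u-g_i^j\|^{\max(p,2)}\le Ct$.

We next set conventions for errors. Throughout, $\delta>0$ is small in terms of $p$. We write

$$a\approx b\quad\text{for}\quad|a-b|\le C\delta^c,\qquad\qquad\Lambda=\exp\exp(\delta^{-C}).$$

The constants in the conclusion of a statement may depend on those in its hypothesis, but never on the graph. An *instance* $(G,o,T)$ consists of a graph, a *ground* $o$, and a set of *terminals* $T\ni o$ such that $\rho(i,o)\le1$ for all $i\in T$.

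Lastly, we describe the computational model. In algorithmic statements, $p$ is rational, $n$ is the number of vertices of the original input, all weights lie in $[n^{-O(1)},n^{O(1)}]$, and $\Lambda\le n$. "W.h.p." means with probability $1-n^{-a}$ for any prescribed constant $a$. A *solve* finds the solution of $\Delta_pu=b$, $u(o)=0$, with error at most $1/n$ at every vertex and in seminorm. The *cost* of an algorithm is the total number of edges in all its solves, plus the number of its other operations. We use one algorithmic result from the literature.

**Theorem 2.2** (Chen et al., 2022, Thm. 10.13 and Sec. 10.2). Fix $q>1$ and $a>0$. Consider a graph with $m$ edges, and quasi-polynomially bounded demands and positive coefficients $\ell_e$. A flow routing the demands and minimizing $\sum_e\ell_e|f_e|^q$ up to an additive error $\exp(-\log^am)$ can be found with high probability in time $m^{1+o(1)}$.

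Consequently, an algorithm of polynomial cost $W$ runs in time $Wn^{o(1)}$; see Appendix A.

## 3 Reciprocity and Hubs for $p$-Resistance

This section develops the structure on which the algorithms rest. We first ask when resistances add in series through a vertex. We then show that such vertices can always be created.

### 3.1 Approximate Reciprocity

The first lemma says that a current from $j$ can avoid the region where a superharmonic function is much larger than at $j$.

**Lemma 3.1.** Let $\rho(j,z)\le C$ and $0<\theta<1$. Let $U\ge0$ be a vertex function with $\Delta_pU\ge0$ off $z$ and $U(j)\le\theta^2$. Then there is a Lipschitz function $\phi\ge0$ with

$$J_{jz}(\phi)\ge\rho(j,z)-C\theta^c,\qquad\{\phi>0\}\subseteq\{U<\theta\}\cap\{g_j^z>2\theta\}.$$

Taking $U$ to be another Green function gives the reciprocity law.

**Proposition 3.2.** Let $i,j,z$ be at pairwise distance at most $C$, and suppose that $g_i^z(j)\approx0$. Then

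$$g_j^z(i)\approx0,\qquad\rho(i,j)\approx\rho(i,z)+\rho(z,j),\qquad\|g_i^j-(g_i^z-g_j^z)\|\approx0.$$

We may therefore read $g_i^z(j)\approx0$ as "$z$ nearly separates $i$ from $j$". This relation behaves like separation in a tree.

**Lemma 3.3.** Let all vertices below, including those of $Z$, be at pairwise distance at most $C$.

(a) If $g_o^z(i)\approx0$ and $g_x^o(i)\approx g_x^o(z)$, then $g_i^z(x)\approx0$.

(b) If $g_i^z(x)\approx0$ for all $x\in Z$, then $D_Z(i,j)\approx D_Z(z,j)$.

Part (b) holds uniformly in $j$, and its error does not depend on $|Z|$.

### 3.2 Hubs

A graph need not contain any separating vertex, so we add one. For a list $A$ of terminals, with repetitions allowed, define

$$\lambda(A)=\max_{\|u\|\le1}\ \min_{t\in\mathbb R}\ \frac1{|A|}\sum_{x\in A}|u(x)-t|^p.$$

Let $G^A$ be $G$ with a new vertex $z$, joined to each entry of $A$ by an edge of weight $1/(\delta|A|)$. We call $z$ a *hub with base $A$* if $\lambda(A)\le2^{p+2}\delta^2$.

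For a hub, every function on $G$ extends to $G^A$ with its energy multiplied by at most $1+C\delta$. Thus, between terminals,

$$\rho_{G^A}\approx\rho_G\qquad\text{and}\qquad\rho_{G^A/Z}\approx\rho_{G/Z}\quad\text{for every }Z\subseteq V. \tag{5}$$

The hub *captures* a terminal $i$ if $g_o^z(i)\le\delta^{1/(2p)}$ in $G^A$.

**Proposition 3.4.** Let $(G,o,T)$ be an instance and $I\subseteq T$.

(a) At cost $m\Lambda\log n$, one can find w.h.p. at most $\Lambda\log n$ hubs with bases in $I$, and assign each $i\in I$ to one of them that captures it.

(b) Let a hub $z$ with base $A$ in $I$ capture $i\in I$. Let $x$ be a terminal such that $\max_Ig_x^o\approx\min_Ig_x^o$. Then $g_i^z(x)\approx0$ in $G^A$, and

$$\rho_G(i,x)\approx\rho_{G^A}(i,z)+\rho_{G^A}(z,x).$$

## 4 Approximating $p$-Resistance for All Pairs

This section builds the oracle. We first obtain a small additive error on an instance, and then convert it to a small relative error on any graph. A *label* is a record stored at a vertex. Each query reads only the labels of its two vertices.

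### 4.1 Additive Error via Random Contractions

We begin with the effect of contracting a small set.

**Proposition 4.1.** Let $(G,o,T)$ be an instance, $o\in Z\subseteq T$, and $|Z|\le K$. At cost $m\Lambda K^2\log^2n$, one can compute w.h.p. a map $\pi$ from $T$ to at most $\Lambda K\log n$ indices, and a table $\hat D$, such that $\hat D(\pi i,\pi j)\approx D_Z(i,j)$ for all $i,j\in T$.

Large sets can be treated in the same way when their members interact little. Call $Z$ *$K$-sparse* if, for each $x\in Z$, at most $K$ vertices $y\in Z$ have $g_x^o(y)>\delta$.

**Proposition 4.2.** Let $(G,o,T)$ be an instance, and let $Z$ be $K$-sparse with $o\in Z\subseteq T$. At cost $m\Lambda K^3\log^4n$, one can compute w.h.p. labels of $\Lambda K\log^2n$ words. For all $i,j\in T$, they give a value $\approx D_Z(i,j)$ in constant time.

Now let $Z_0=T$. For $1\le k\le H$, let $Z_k$ keep $o$, and keep each other member of $Z_{k-1}$ independently with probability $n^{-1/H}$. Put $Z_{H+1}=\{o\}$. Between terminals,

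$$\rho_G=\sum_{k=1}^{H+1}\big(\rho_{G/Z_k}-\rho_{G/Z_{k-1}}\big). \tag{6}$$

The set $Z_{k-1}$ turns out to be sparse in $G/Z_k$, so Prop. 4.2 applies to every term.

**Proposition 4.3.** For any instance and any integer $1\le H\le\log n$, one can compute w.h.p. labels of $\Lambda n^{1/H}\log^{O(1)}n$ words at cost $m\Lambda n^{3/H}\log^{O(1)}n$. For all terminals $i,j$, they give $\rho(i,j)$ within $CH\delta^c$ in time $O(H)$.

### 4.2 Relative Error

To handle pairs at a scale $R$, we attach a ground that is close enough to give an instance, but far enough to preserve much shorter distances.

**Proposition 4.4.** Let $G$ be a graph and $R\in[n^{-O(1)},n^{O(1)}]$. One can find w.h.p. sets $V=T_0\supseteq T_1\supseteq\dots\supseteq T_L=\emptyset$ with $L=O(\log n)$, and graphs $G_t$ obtained from $G$ by adding a vertex $o$ and at most $n$ edges, such that:

(a) $\rho_{G_t}(i,o)\le2R$ for all $i\in T_t$.

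(b) For all $i\in T_t\setminus T_{t+1}$ and $j\in V\setminus\{i\}$,

$$\rho_G(i,j)^{1-p}\le\rho_{G_t}(i,j)^{1-p}\le\rho_G(i,j)^{1-p}+CR^{1-p}.$$

Apart from nearly linear work, the construction makes $O(\log^3n)$ calls to a routine that estimates all terminal-to-ground distances of an instance within a small constant additive error.

Combining the last two propositions gives the main result.

**Theorem 4.5.** For every fixed $p\in(1,\infty)$, there are $a>0$ and a randomized algorithm with the following guarantee. Given a graph with polynomially bounded weights, it runs in time $m^{1+o(1)}$ and assigns each vertex a label of $n^{o(1)}$ bits. W.h.p., for all pairs $i,j$ simultaneously, the two labels give in time $O((\log\log n)^2)$ a number $\hat r(i,j)$ with

$$|\hat r(i,j)-r_{G,p}(i,j)|\le O\big((\log\log n)^{-a}\big)\,r_{G,p}(i,j).$$

If we allow polynomial preprocessing time, the labels can be much shorter.

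**Theorem 4.6.** Fix $p\in(1,\infty)$ and $\varepsilon>0$. Every graph with polynomially bounded weights has labels of $O_{p,\varepsilon}(\log^{p+6}n)$ bits that determine all $p$-resistances within a factor $1\pm\varepsilon$. They can be computed in randomized polynomial time.

The constants in both theorems must depend on $p$. As $p\to\infty$, the metric $\rho$ tends to the unweighted shortest-path metric. On bipartite graphs, a good approximation of that metric reveals every edge, and so needs $\Omega(n^2)$ bits. The theorems show that no fixed finite $p$ has this obstruction.

## 5 Clustering via the $p$-Resistance Oracle

This section applies Thm. 4.5 to the $k$-medoids method of Saito & Herbster (2023) and the $k$-center method of Herbster (2010).

> **Algorithm 1: Clustering with the oracle**
>
> **Input:** a graph $G$, the exponent $p$, and the number of clusters $k$.
> 1. Build the labels of Thm. 4.5.
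> 2. Run $k$-medoids or farthest-first traversal, using $\hat r(i,j)^{1/(p-1)}$ whenever a distance is needed.
>
> **Output:** the centers and the assignment of vertices to centers.

**Corollary 5.1.** W.h.p., the following hold for the true metric $\rho$.

(a) In time $m^{1+o(1)}+O(n^2(\log\log n)^2)$, we obtain a distance matrix that gives the $k$-medoids objective of every clustering within a factor $1\pm o(1)$.

(b) Farthest-first traversal finds a $(2+o(1))$-approximate $k$-center clustering in time $m^{1+o(1)}+O(kn(\log\log n)^2)$.

In comparison, the surrogate distance matrix of Saito & Herbster takes $O(mn^2)$ time.

## 6 Related Work

This section compares our results with earlier work and records the ideas that we borrow.

The closest works are Saito & Herbster (2023) and Kalman & Krauthgamer (2021). The guarantee in the former involves a projection norm $\alpha_{G,p}$, for which the stated general bound is a power of $m$. The latter studies the same distances under the name of flow metrics, gives sparsifiers for a range of exponents, and leaves oracles and sketches open. Fast solvers and sparsifiers (Adil et al., 2021; Chen et al., 2022) reduce the time for one pair, but not the number of solves. Oblivious routing in $\ell_p$ (Englert & Räcke, 2009) treats all pairs at once, at the price of logarithmic factors in accuracy. General metric oracles (Thorup & Zwick, 2005) have stretch $2k-1$ with space about $n^{1+1/k}$.

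At the special exponents, Gomory–Hu trees (Gomory & Hu, 1961) can be built in almost-linear time (Abboud et al., 2023). The 2-resistance has fast sketches with polynomial dependence on $1/\varepsilon$ (Spielman & Srivastava, 2011; Jambulapati & Sidford, 2018). We do not improve these cases.

Several of our tools have known ancestors:

- Lemma 3.1 uses the power test functions of Moser (1961). Unlike the usual Harnack inequalities, it assumes no doubling or Poincaré inequality.
- The binary codes in Prop. 4.2 come from the isolating cuts lemma (Li & Panigrahi, 2020; Abboud et al., 2021).
- The nested random samples follow Thorup & Zwick (2005).
- The recursive splitting behind Prop. 4.4 is modelled on the resistance decomposition of Alev et al. (2018).
- Thm. 4.6 combines hub labels (Cohen et al., 2003) with the reweighting method of Welzl (1988).

## 7 Conclusion

We have shown that, for each fixed $1<p<\infty$, an almost-linear-time computation suffices to answer all $p$-resistance queries with vanishing relative error. The reason is that approximate reciprocity and hubs exist on every graph.

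The main limitation is the constant $\Lambda$, which is doubly exponential in a power of the inverse accuracy. The result is therefore asymptotic, and we report no experiments. It remains open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the labels of Thm. 4.6 can be computed in almost-linear time.

## References

- Abboud, A., Krauthgamer, R., Trabelsi, O. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. STOC, 2021.
- Abboud, A., Li, J., Panigrahi, D., Saranurak, T. All-pairs max-flow is no harder than single-pair max-flow: Gomory–Hu trees in almost-linear time. FOCS, 2023.
- Adil, D., Bullins, B., Kyng, R., Sachdeva, S. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. ICALP, 2021.
- Alamgir, M., von Luxburg, U. Phase transition in the family of $p$-resistances. NIPS, 2011.
- Alev, V. L., Anari, N., Lau, L. C., Oveis Gharan, S. Graph clustering using effective resistance. ITCS, 2018.
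- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022. arXiv:2203.00671.
- Cohen, E., Halperin, E., Kaplan, H., Zwick, U. Reachability and distance queries via 2-hop labels. SIAM J. Comput., 2003.
- Englert, M., Räcke, H. Oblivious routing for the $L_p$-norm. FOCS, 2009.
- Gomory, R. E., Hu, T. C. Multi-terminal network flows. J. SIAM, 1961.
- Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
- Herbster, M. A triangle inequality for $p$-resistance. NIPS Workshop, 2010.
- Herbster, M., Lever, G. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. COLT, 2009.
- Jambulapati, A., Sidford, A. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA, 2018.
- Kalman, L., Krauthgamer, R. Flow metrics on graphs. arXiv:2112.06916, 2021.
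- Li, J., Panigrahi, D. Deterministic min-cut in poly-logarithmic max-flows. FOCS, 2020.
- Moser, J. On Harnack's theorem for elliptic differential equations. Comm. Pure Appl. Math., 1961.
- Saito, S., Herbster, M. Multi-class graph clustering via approximated effective $p$-resistance. ICML, 2023. arXiv:2306.08617.
- Spielman, D. A., Srivastava, N. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- Thorup, M., Zwick, U. Approximate distance oracles. J. ACM, 2005.
- Welzl, E. Partition trees for triangle counting and other range searching problems. SoCG, 1988.

# Appendix

## A Proof for Lemma 2.1 and Details of Solves

(a) Testing $\Delta_pu-\Delta_pv$ with $(u-v)_+$ gives

$$\int_{u>v}\big(|u'|^{p-2}u'-|v'|^{p-2}v'\big)(u'-v')\le0.$$

Thus $(u-v)_+$ is constant, and it vanishes on $A$. For the consequences, take $A=\{z\}$ for nonnegativity and for (4), $A=\{i,z\}$ for the upper bound, the contracted set for monotonicity, and $A=\{j,z\}$ for (3).

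(b) Compose $g_i^j$ with the map that has slope $0$ on $[\min_Zg_i^j,\max_Zg_i^j]$ and slope $1$ elsewhere. The result is constant on $Z$, and $J_{ij}$ drops by at most $q\theta$.

(c) Put $g=g_i^j$. The standard convexity inequality for $|\cdot|^p$ gives

$$(p-1)t=S(u)-S(g)-pS(g;u-g)\ge c\int(|u'|+|g'|)^{p-2}|u'-g'|^2. \tag{7}$$

For $p\ge2$, this is at least $c\|u-g\|^p$. For $p<2$, Hölder's inequality gives $\|u-g\|^2\le Ct(\|u\|+\|g\|)^{2-p}$. Here $\|u\|\le C$, by (1) and $J_{ij}(u)\ge-C$. ∎

**Solves.** If $\Delta_pu=b$, then $f_e=w_e|u'|^{p-2}u'$ minimizes $\sum_ew_e^{1-q}|f_e|^q$ among flows routing $b$. Pad the graph with a pendant path so that it has at least $\exp\sqrt{\log n}$ edges. Quantities of size $n^{O(1)}$ are then quasi-polynomial in the size of the graph.

Run Thm. 2.2 $O(\log n)$ times and keep the best flow. By the analogue of (7) for the exponent $q$, this gives every $f_e$ to any inverse polynomial accuracy w.h.p. We recover $u'$ from $f$ and sum it along a spanning tree. The overhead is $n^{o(1)}$ per edge.

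Every numerical test below has slack at least $\delta^C$, which far exceeds the errors $n^{-c}$ caused by solves. We suppress these errors in the notation.

## B Proofs for Section 3.1

### B.1 Proof for Lemma 3.1

Put $v=g_j^z$, $F=U+\theta^2$ and $\gamma=(p-1)/(2p+1)$, so that $p-1-\gamma=2p\gamma$. Define

$$A=\int F^\gamma|v'|^p,\qquad B=\int v^pF^{\gamma-p}|F'|^p.$$

The function $v^pF^{\gamma-p+1}$ is nonnegative and vanishes at $z$. Hence, by Hölder's inequality,

$$0\le S(F;v^pF^{\gamma-p+1})\le pA^{1/p}B^{1/q}-2p\gamma B.$$

This gives $B^{1/p}\le A^{1/p}/(2\gamma)$. Testing the equation of $v$ with $vF^\gamma$ gives

$$v(j)F(j)^\gamma=S(v;vF^\gamma)\ge A-\gamma A^{1/q}B^{1/p}\ge A/2.$$

Therefore $B\le CA\le C\theta^{2\gamma}$.

Let $\chi=(1-(F/\theta)^{\gamma/p})_+$. Then $\chi(j)\ge1-C\theta^{\gamma/p}$ and $\int v^p|\chi'|^p\le\theta^{-\gamma}B\le C\theta^\gamma$. The product rule gives $\|v\chi\|\le\|v\|+C\theta^{\gamma/p}$. Thus $\phi=(v\chi-2\theta)_+$ has both required properties. ∎

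### B.2 Proof for Proposition 3.2

Choose a positive $\theta\approx0$ with $g_i^z(j)\le\theta^2$. Let $\phi$ be given by Lemma 3.1 for $U=g_i^z$, and let $\psi=(g_i^z-\theta)_+$. Then $J_{jz}(\phi)\approx\rho(j,z)$ and $J_{iz}(\psi)\approx\rho(i,z)$. By Lemma 2.1(c),

$$\|\phi-g_j^z\|\approx0,\qquad\|\psi-g_i^z\|\approx0.$$

If $\phi(i)>0$, then $\rho(i,z)=U(i)<\theta$, and (1) gives $\phi(i)\approx0$. So $\phi(i)\approx0$ in all cases, and hence $g_j^z(i)\approx0$.

Both $\phi$ and $\psi$ vanish at $z$, they are positive on disjoint sets, and $\psi(j)=0$. Thus $S(\psi-\phi)=S(\psi)+S(\phi)$, and

$$\rho(i,j)\ge J_{ij}(\psi-\phi)\approx J_{iz}(\psi)+J_{jz}(\phi)\approx\rho(i,z)+\rho(j,z)\ge\rho(i,j).$$

This proves the second claim. Lemma 2.1(c), applied to $\psi-\phi$, proves the third. ∎

### B.3 Proof for Lemma 3.3

(a) By Prop. 3.2, there is a positive $\theta\approx0$ with $g_i^z(o)\le\theta^2$. If $g_i^z(x)\le\theta$, we are done. Otherwise (3) gives $g_x^z(o)\le C\theta$. Prop. 3.2 then gives $\|g_x^o-(g_x^z-g_o^z)\|\approx0$. By (1),

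$$g_x^z(i)-g_o^z(i)\approx g_x^o(i)-g_x^o(z)\approx0.$$

Hence $g_x^z(i)\approx0$, and Prop. 3.2 gives $g_i^z(x)\approx0$.

(b) Choose a positive $\theta\approx0$ with $g_i^z\le\theta^2$ on $Z$. Lemma 2.1(b) gives $D_Z(i,z)\approx0$.

First suppose that $g_i^z(j)>\theta$. By (3), $g_j^z\le C\theta$ on $Z$. By (4), $g_i^j$ varies by at most $C\theta$ on $Z$. So both $D_Z(i,j)$ and $D_Z(z,j)$ are $\approx0$.

Now suppose that $g_i^z(j)\le\theta$. Let $\bar g$ be the Green function from $i$ to $z$ in $G/Z$. On $G$ it satisfies $J_{iz}(\bar g)=\rho(i,z)-D_Z(i,z)$. Lemma 2.1(c) and (1) give $\bar g(j)\approx g_i^z(j)\approx0$. Prop. 3.2 therefore applies in both $G$ and $G/Z$. Subtracting the two series laws gives

$$D_Z(i,j)\approx D_Z(i,z)+D_Z(z,j)\approx D_Z(z,j).\qquad∎$$

## C Proof for Proposition 3.4

For any function $u$ on $G^A$, some $x\in A$ has $|u(z)-u(x)|^p\le\delta S_{G^A}(u)$. With (1), this shows $\rho_{G^A}(z,o)\le C$. So the results of Sec. 3.1 apply to $z$ and the terminals.

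### C.1 Auxiliary Lemma

**Lemma C.1.** There is $M\le\exp(\delta^{-C})$ such that every list of $M$ terminals has a sublist $A$ and a further entry $i$ with the following properties: $\lambda(A)\le2\delta^2$, and $g_o^z(i)\le C\delta^{1/p}$ in $G^A$.

*Proof.* Let $L$ be an even integer and $M=L^L$. For $0\le s\le L$, let $h_s$ be the maximum of $\min_{x\in A}v(x)$ over all sublists $A$ of length $L^s$ and all $v$ with $\|v\|=1$, $v(o)=0$.

The $h_s$ are nonincreasing and lie in $[0,1]$. So some $s<L$ has $h_s\le h+1/L$, where $h=h_{s+1}$. Let $A^+$ and $v$ attain $h$.

Take any $u$ with $\|u\|\le1$ and $u(o)=0$. Put $t=L^{-1/2}$ and $a=S(v;u)\in[-1,1]$. The uniform smoothness of $L^p$ gives

$$\|v+tu\|\le1+ta+Ct^{\min(p,2)}.$$

By the definition of $h_s$, fewer than $L^s$ entries $x$ of $A^+$ have $(v+tu)(x)>(h+1/L)\|v+tu\|$. Since $v\ge h$ on $A^+$, all other entries satisfy $u(x)\le ha+CL^{-c}$.

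Apply the same argument to $-u$. Then $|u(x)-ha|\le CL^{-c}$ on all but a $2/L$ fraction of $A^+$. On the remaining entries, $|u(x)-ha|\le2$. Thus $\lambda(A^+)\le CL^{-c}$, which is at most $\delta^2$ for a suitable $L\le\delta^{-C}$.

Let $A$ be half of $A^+$. Then $\lambda(A)\le2\delta^2$. The function $u=g_o^z$ on $G^A$ has energy at most $C$. The new edges show that the mean of $|u|^p$ over $A$ is at most $C\delta$. Also, for some $t_0$, the mean of $|u-t_0|^p$ over $A^+$ is at most $C\delta^2$. Hence $|t_0|\le C\delta^{1/p}$, and some entry $i$ of the other half has $u(i)\le C\delta^{1/p}$. ∎

### C.2 Proof for Part (a)

We first explain how to recognize a hub. By duality, $\lambda(A)^{1/p}$ is the maximum of $\max_{\|u\|\le1}\langle b,u\rangle$ over the demands

$$b=\frac1{|A|}\sum_{x\in A}a_x\mathbf e_x,\qquad\sum_{x\in A}a_x=0,\qquad\frac1{|A|}\sum_{x\in A}|a_x|^q\le1.$$

The inner maximum is $\langle b,u_b\rangle^{1/q}$, where $\Delta_pu_b=b$. A $1/2$-net of the admissible vectors $(a_x)$ therefore gives an estimate $\hat\lambda\in[2^{-p}\lambda(A),\lambda(A)]$, using $\exp(|A|^{O(1)})$ solves. We accept $A$ if $\hat\lambda\le3\delta^2$. Every accepted list defines a hub, and every list with $\lambda(A)\le2\delta^2$ is accepted.

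Let $I'$ be the unassigned part of $I$. In one round, draw $M-1$ independent uniform members of $I'$ and test all nonempty sublists. For each accepted sublist, compute $g_o^z$. Assign to its hub every unassigned $i$ with $g_o^z(i)\le\frac12\delta^{1/(2p)}$.

Imagine an $M$-th independent draw. By Lemma C.1, at least one of the $M$ draws would be assigned by a sublist of the others. By symmetry, the last draw has this property with probability at least $1/M$. So each round multiplies the expected size of $I'$ by at most $1-1/M$. After $O(M\log n)$ rounds, $I'$ is empty w.h.p. The bounds follow because $\exp(M^{O(1)})\le\Lambda$. ∎

### C.3 Proof for Part (b)

Let $\bar g$ be the Green function from $x$ to $o$ in $G^A$. Its restriction to $G$ has $J_{xo}\ge\rho_{G^A}(x,o)\approx\rho_G(x,o)$. By Lemma 2.1(c), $\bar g\approx g_x^o$ on $T$.

Since $\Delta_p\bar g(z)=0$, the value $\bar g(z)$ lies between the extreme values of $\bar g$ on $A$. Hence $\bar g(z)\approx\bar g(i)$. Lemma 3.3(a) in $G^A$ gives $g_i^z(x)\approx0$. The series law follows from Prop. 3.2 and (5). ∎

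## D Proofs for Section 4.1

In this section, $g_x$ means $g_x^o$.

### D.1 Proof for Proposition 4.1

**Lemma D.1.** Let $\sum_kS(u_k)\le E$ and $d(x,y)=(\sum_k|u_k(x)-u_k(y)|^p)^{1/p}$. A set of terminals at pairwise $d$-distance at least $t$ has at most $1+(2/t)^pE$ members.

*Proof.* For each member $a$, put $\phi_a=(t/2-d(a,\cdot))_+$. These functions are positive on disjoint sets, and $|\phi_a'|^p\le\sum_k|u_k'|^p$. So their total energy is at most $E$. All but at most one vanish at $o$, and by (1) each of those has energy at least $(t/2)^p$. ∎

Compute $g_x$ for all $x\in Z$, and let $d$ be defined by these functions. Greedily choose a maximal $\delta$-separated set of terminals. By Lemma D.1, this partitions $T$ into at most $CK\delta^{-p}$ classes, on each of which every $g_x$, $x\in Z$, varies by at most $2\delta$.

Apply Prop. 3.4(a) to each class, and let $\pi i$ be the hub assigned to $i$. Suppose that $\pi i=\pi i'=z$, with base $A$. By Prop. 3.4(b), both $g_i^z$ and $g_{i'}^z$ are $\approx0$ on $Z$. Lemma 3.3(b) in $G^A$, together with (5), gives $D_Z(i,j)\approx D_Z(i',j)$ for every terminal $j$.

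Choose one representative for each value of $\pi$. Fill the table with the values of $D_Z$ between representatives, using two solves per entry. Replacing first $i$ and then $j$ by its representative proves the claim. ∎

### D.2 Proof for Proposition 4.2

Put $X=Z\setminus\{o\}$. We find a region around each $x\in X$, apply Prop. 4.1 inside the regions, and then describe the queries.

**Step 1: Regions.** We construct sets $\Omega_x\subseteq V\setminus\{o\}$ such that each vertex lies in at most $\delta^{-C}K\log^2n$ of them, and

$$\max\{J_{xo}(\phi):\phi=0\text{ on }V\setminus\Omega_x\}\approx\rho(x,o). \tag{8}$$

Let $G'$ be $G$ with an extra edge of weight $\mu=\delta/K$ from each $y\in X$ to $o$. The function $(g_x-\delta)_+$ is at most $1$, and is nonzero on at most $K$ members of $X$. Using it as a test function shows $\rho_{G'}(x,o)\approx\rho(x,o)$.

For $Q\subseteq X$, let $U_Q$ solve $\Delta_pU_Q=\mathbf 1_Q$ off $o$ in $G'$, with $U_Q(o)=0$. By Lemma 2.1(a), $U_Q$ is nonnegative and increases with $Q$. The total current into $o$ is $|Q|$, so

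$$\mu\sum_{y\in X}U_Q(y)^{p-1}\le|Q|. \tag{9}$$

Give the members of $X$ distinct binary codes of length $O(\log n)$. Start with $Y=X$ and empty regions. Put $\sigma=\frac14\mu(\delta^2/3)^{p-1}$. A *trial* proceeds as follows.

1. Sample $Q\subseteq Y$ at rate $\sigma$, and compute $U_Q$.
2. For each bit position $b$ and each $s\in\{0,1\}$, compute $U_{Q(b,s)}$. Here $Q(b,s)$ consists of the members of $Q$ whose $b$-th bit is $s$.
3. Give each vertex $y\ne o$ the word whose $b$-th bit maximizes $U_{Q(b,s)}(y)$ over $s$, breaking ties arbitrarily. If this word is the code of some $x\in Q$, add $y$ to $\Omega_x$.

A trial adds each vertex to at most one region. Say that it *succeeds for $x$* if $x\in Q$ and $U_{Q\setminus\{x\}}(x)\le\delta^2$.

In that case, apply Lemma 3.1 in $G'$ with $\theta=\delta$. It gives $\phi$ with $J_{xo}(\phi)\approx\rho(x,o)$, positive only where $U_{Q\setminus\{x\}}<\delta$ and $U_{\{x\}}>2\delta$. By monotonicity, each such vertex receives the code of $x$, with margin $\delta$ in every bit. Deleting the extra edges only increases $J_{xo}(\phi)$. So one success proves (8) for $x$.

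A *phase* consists of $\Theta(\sigma^{-1}\log n)$ independent trials, with a large constant. At its end, remove from $Y$ each $x$ for which $U_Q(x)\le\delta^2/2$ in at least a quarter of the trials.

By (9), the expected number of $y\in Y$ with $U_Q(y)>\delta^2/3$ is at most $|Y|/4$. So at least half of the members $y$ of $Y$ have $\Pr[U_Q(y)\le\delta^2/3]\ge1/2$. By Chernoff's bound, these are removed w.h.p. Thus $O(\log n)$ phases empty $Y$, which gives the overlap bound.

Also w.h.p., every removed $x$ has $\Pr[U_Q(x)\le\delta^2]\ge1/8$. We have $U_{Q\setminus\{x\}}\le U_Q$, and $Q\setminus\{x\}$ is independent of the event $x\in Q$. So each trial succeeds for such an $x$ with probability at least $\sigma/8$, and w.h.p. some trial of the phase does.

**Step 2: Local tables.** Let $\bar g_x$ attain the maximum in (8). It is obtained by one solve on the graph with $V\setminus\Omega_x$ contracted. Put

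$$\phi_x=(\bar g_x-2\delta)_+\ \text{ on vertices},\qquad W_x=\{y\in V:\phi_x(y)>0\}.$$

Since $\bar g_x\le g_x$, sparsity gives $|W_x\cap Z|\le K$. By (8) and Lemma 2.1(c), there is $\beta=C\delta^c$ with

$$J_{xo}(\phi_x)\ge\rho(x,o)-\beta,\qquad|\phi_x-g_x|\le\beta\ \text{ on }T.$$

Define

$$\theta=\beta^{1/(2p+2)},\qquad T_x=\{i\in T:\phi_x(i)\ge\theta^2\},\qquad G_x=G/(V\setminus W_x).$$

We claim that, for $i,j\in T_x\cup\{o\}$,

$$\rho_{G_x}(i,j)\approx\rho_G(i,j),\qquad\rho_{G_x/Z}(i,j)\approx\rho_{G/Z}(i,j). \tag{10}$$

Let $u$ maximize $J_{ij}$ on $G$ or on $G/Z$, shifted so that $u(o)=0$. By (4), $|u|\le1$. Put

$$\tilde u=\operatorname{sgn}(u)\,\big(|u|\wedge\theta^{-2}\phi_x\big),\qquad\psi=(\theta^2|u|)\vee\phi_x.$$

The function $\tilde u$ agrees with $u$ at $i$ and $j$. It vanishes on $V\setminus W_x$ and wherever $u$ vanishes.

We have $\psi(o)=0$, $\psi(x)\ge\phi_x(x)$ and $J_{xo}(\psi)\le J_{xo}(\phi_x)+\beta$. These imply $S(\psi)\ge S(\phi_x)-(p-1)\beta$. By (2),

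$$S(\tilde u)\le S(u)+(p-1)\theta^{-2p}\beta=S(u)+(p-1)\theta^2.$$

Since contraction never increases distances, this proves (10).

Apply Prop. 4.1 to each $G_x$, with the images of $T$ and $Z$. By (10), its table gives a value $\approx D_Z(i,j)$ for $i,j\in T_x\cup\{o\}$. By the overlap bound, the local graphs have at most $m\delta^{-C}K\log^2n$ edges in total. This gives the stated cost.

**Step 3: Queries.** If $\phi_x(i)\ge\theta$ for some $x$, choose one such $x$ as the *home* of $i$. Let $d(i)$ be the entry for $(i,o)$ in the table of $x$.

If $i$ has no home, put $d(i)=0$. In this case $g_x(i)\le2\theta$ for all $x\in X$, so Prop. 3.2 gives $g_i\approx0$ on $Z$. In both cases, $d(i)\approx D_Z(i,o)$.

For a query, order the pair so that $i$ has a home if either vertex does. There are three cases.

- *Neither has a home.* Return $0$. This is correct by (4) and Lemma 2.1(b).
- *The home of $i$ is $x$, and $j\in T_x$.* Return the entry for $(i,j)$ in the table of $x$.
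- *The home of $i$ is $x$, and $j\notin T_x$.* Return $d(i)+d(j)$. Here $g_x(i)\ge\theta/2$ and $g_x(j)\le2\theta^2$, so (3) gives $g_i(j)\le4\theta$. The same bound holds in $G/Z$, by monotonicity. Prop. 3.2 in both graphs gives $D_Z(i,j)\approx D_Z(i,o)+D_Z(j,o)$.

The label of $i$ holds $d(i)$, its home, and its row in the table of its home. It also holds a constant-time dictionary with its index in the table of each $x$ for which $i\in T_x$. ∎

### D.3 Proof for Proposition 4.3

We show that w.h.p. $Z_{k-1}$ is $K$-sparse in $G/Z_k$, with $K=O(\delta^{-C}n^{1/H}\log n)$. For $k=H+1$, this holds because $|Z_H|=O(\log n)$ w.h.p.

Let $k\le H$, and fix $Z_{k-1}$ and $x\in Z_{k-1}$. Generate $Z_k\setminus\{o\}$ as the union of $L=\lceil C\delta^{-\max(p,2)}\rceil$ independent samples, each of rate at least $n^{-1/H}/L$. Contract them into $o$ one at a time, and let $g$ be the current Green function of $x$.

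The set $\{y\in Z_{k-1}:g(y)>\delta\}$ only shrinks. W.h.p., whenever it has more than $K$ members, the next sample meets it. The new Green function then differs from $g$ by more than $\delta$ at a terminal. By (1) and Lemma 2.1(c), the distance from $x$ to the ground drops by at least $c\delta^{\max(p,2)}$.

This distance starts at no more than $1$, so such a drop cannot happen $L$ times. Hence the final set has at most $K$ members. Take a union bound over $x$ and $k$, and apply Prop. 4.2 to each term of (6). ∎

## E Proof for Proposition 4.4

Rescale so that $R=1$. Call a set *separated* if its pairwise distances are at least $1/4$. Let $P(T)$ be the largest size of a separated subset of $T$.

### E.1 Auxiliary Lemmas

**Lemma E.1.** Given $s$ separated vertices, there are Lipschitz functions $\phi_x\ge0$ for at least $s/2$ of them, with $\phi_x(x)=1$. These functions are positive on disjoint sets and have total energy at most $Cs$.

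*Proof.* Put $\alpha=1/(2p+1)$ and $\eta=(1-2^{-\alpha})/2$. We maintain pairs $(\phi,A)$ with $\phi=1$ on $A$. We start with the constant function $1$ and the whole set.

Suppose that $|A|\ge2$. A normalized Green function between two members of $A$ gives $u$ with values in $[0,1]$ and $S(u)\le C$, taking both values $0$ and $1$ on $A$. Replacing $u$ by $1-u$ if needed, assume that $u<1/2$ on at most half of $A$. For $l\ge1$, put

$$t_l=\tfrac14(1-1/l),\qquad n_l=\#\{x\in A:u(x)\le t_l\}.$$

Take the first $l$ with $n_{l+1}-n_l\le\eta n_l^{1-\alpha}$, and put $k=n_l$. Then $1\le k\le|A|/2$. At each earlier index, $n_l^\alpha$ increased by at least $\alpha\eta/2$. Hence $l\le Ck^\alpha$.

Let $\psi$ be $-1$ where $u\le t_l$, be $1$ where $u\ge t_{l+1}$, and be affine in $u$ in between. Then $S(\psi)\le Cl^{2p}\le Ck^{1-\alpha}$. Replace $(\phi,A)$ by the two pairs

$$\big(\phi\wedge\psi_-,\ A\cap\{u\le t_l\}\big),\qquad\big(\phi\wedge\psi_+,\ A\cap\{u\ge t_{l+1}\}\big).$$

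Both sets are nonempty, and at most $\eta k^{1-\alpha}$ vertices are discarded. The two functions are positive on disjoint subsets of $\{\phi>0\}$. Their total energy is $S(\phi\wedge|\psi|)\le S(\phi)+Ck^{1-\alpha}$.

Continue until all sets are singletons. At each split, charge $k^{-\alpha}$ to each of the $k$ vertices on the low side. The successive values of $k$ charged to a given vertex at least halve. So the sum of $k^{1-\alpha}$ over all splits is at most $s/(1-2^{-\alpha})$. Thus at most $s/2$ vertices are discarded, and the total energy is at most $Cs$. ∎

**Lemma E.2.** For nonempty $T\subseteq V$, one can find with $O(\log^2n)$ calls to the additive routine a random set $N\subseteq T$ such that $\rho_{G/N}(x,N)\le1$ for all $x\in T$, and $\mathbb E|N|\le3P(T)$.

*Proof.* We assume that the routine is correct, and account for its failures by a union bound. Start with one vertex in $N$. Run stages $r=2^J,\dots,2,1$, where $2^J$ bounds the diameter and $J=O(\log n)$. At the start of stage $r$, all of $T$ is within $2r$ of the ground $N$. After rescaling, the routine can therefore estimate these distances within $r/8$.

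At the start of a stage, mark all of $T$ active. For $\sigma=2^{-\lceil3\log_2n\rceil},\dots,\frac12,1$, do the following:

1. Deactivate each vertex whose current estimate is at most $3r/4$.
2. Add each active vertex to $N$ independently with probability $\sigma$.

At the end of the stage, every vertex of $T$ is within $r$ of $N$.

To bound $|N|$, partition $T$ into at most $P(T)$ clusters of diameter less than $1/2$. Once a cluster meets $N$, its vertices are always deactivated before any later sampling. So each cluster is hit in at most one step. The cluster of the initial vertex contributes one vertex.

Fix another cluster. Let $\nu_t$ be $\sigma$ times its number of active vertices when step $t$ samples. The expected contribution of the cluster is $\mathbb E\sum_t\nu_t$. The first steps of all stages contribute at most $1$ in total.

Within a stage, $\nu_{t+1}\le2\nu_t$, and $\nu_{t+1}=0$ after a hit. Conditionally on the past,

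$$\mathbb E\,\nu_{t+1}\le2\nu_te^{-\nu_t}\le2(1-e^{-\nu_t})\le2\Pr[\text{hit at step }t].$$

So the other steps contribute at most $2$ in expectation. ∎

### E.2 The Construction

Given $T_t\ne\emptyset$, take $N$ from Lemma E.2. Form $G_t$ by joining each vertex of $N$ to a new vertex $o$ with an edge of weight $1$. If $u(o)=0$ and $x\in T_t$, then

$$u(x)\le\max_N|u|+S_G(u)^{1/p}\le2^{1/q}S_{G_t}(u)^{1/p}.$$

The first inequality is (1) in $G/N$, applied to $(u-\max_N|u|)_+$. This proves (a).

Let $\kappa>0$ be a small constant. Estimate $\rho_{G_t}(x,o)$ within $\kappa$ for all $x\in T_t$. Let $T_{t+1}$ consist of the vertices whose estimate is at most $2\kappa$.

Apply Lemma E.1 in $G$ to a separated subset of $T_{t+1}$ of size $s=P(T_{t+1})$. The resulting functions are at most $1$, and we extend them by $0$ at $o$. Their total energy in $G_t$ is at most $Cs+|N|$. By (1), each has energy at least $(3\kappa)^{1-p}$. So

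$$|N|\ge\big(\tfrac12(3\kappa)^{1-p}-C\big)s\ge6s$$

for small $\kappa$. Hence $\mathbb E[P(T_{t+1})\mid T_t]\le P(T_t)/2$, and the process ends after $O(\log n)$ rounds w.h.p.

The left inequality of (b) holds because $G_t$ contains $G$. For the right inequality, let $i\in T_t\setminus T_{t+1}$, so that $\rho_{G_t}(i,o)>\kappa$. Let $u=g_i^j/\rho_G(i,j)$ on $G$, and let $\phi=g_i^o/\rho_{G_t}(i,o)$ on $G_t$.

Consider the function equal to $u\wedge\phi$ on $V$ and to $0$ at $o$. It is $1$ at $i$ and $0$ at $j$. Its energy in $G_t$ is at most

$$S_G(u)+S_{G_t}(\phi)\le\rho_G(i,j)^{1-p}+\kappa^{1-p}.$$

This proves (b). ∎

## F Proofs for Theorem 4.5, Theorem 4.6 and Corollary 5.1

### F.1 Proof for Theorem 4.5

Let $0<\varepsilon<1/2$ and $\beta=c\,\varepsilon^{q-1}$, with $c$ small. Consider the $O(\log n)$ powers of two $R$ ranging from below $\min_{i\ne j}\rho(i,j)$ to above $2\max\rho/\beta$. For each $R$, apply Prop. 4.4. On each $(G_t,o,T_t\cup\{o\})$, rescaled to an instance, build labels whose additive error in the original units is at most $\varepsilon\beta R/4$. Each vertex also stores the last $t$ for which it lies in $T_t$.

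Fix $i\ne j$, and write $\rho=\rho_G(i,j)$. At scale $R$, take the last $t$ with $i,j\in T_t$. Let $\rho_R=\rho_{G_t}(i,j)$, and let $e_R$ be its estimate. By Prop. 4.4(b) and the choice of $\beta$,

$$\rho_R\le\rho,\qquad\text{and}\qquad\rho\le(1+\varepsilon)\rho_R\ \text{ whenever }\rho_R\le2\beta R.$$

Call $R$ *large* if $e_R\le\beta R$. The top scale is large. The bottom scale is not, because a large scale has $\rho\le4\beta R<R$. Binary search therefore finds, in $O(\log\log n)$ probes, a large $R$ such that $R/2$ is not large. This does not require monotonicity in $R$.

Since $R/2$ is not large, $\rho\ge\beta R/4$. Since $R$ is large,

$$|e_R-\rho|\le\varepsilon\beta R/4+\varepsilon\rho\le2\varepsilon\rho.$$

We return $\hat r(i,j)=e_R^{p-1}$.

It remains to choose the parameters. Put $\varepsilon=(\log\log n)^{-a}$ and $H=\lceil1/\varepsilon\rceil$. Prop. 4.3 gives the required additive error with $\delta=\varepsilon^C$, and it also serves as the routine in Prop. 4.4. If $a$ is small in terms of $p$, then

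$$\Lambda\le\exp\exp\sqrt{\log\log n}=n^{o(1)},\qquad n^{3/H}=n^{o(1)}.$$

Thus the total cost is $mn^{o(1)}$, and the labels have $n^{o(1)}$ bits. By Appendix A, the running time is $m^{1+o(1)}$. A query takes time $O(H\log\log n)=O((\log\log n)^2)$. ∎

### F.2 Proof for Theorem 4.6

We use the reduction of Appendix F.1, with direct solves as the routine in Prop. 4.4. It creates $O(\log^2n)$ instances. So it suffices, for a fixed $\delta$, to give each instance labels of $O(\log^{p+3}n)$ words that determine a value $\approx\rho(i,j)$.

We build a hierarchy of clusters of terminals, each with a representative, starting from singletons. At a level with $s\ge2$ clusters, we choose $\lceil s/4\rceil$ disjoint pairs of representatives. We merge the two clusters of each pair and keep one of their representatives. There are at most $h=O(\log n)$ levels.

A terminal $i$ *cuts* a pair $(a,b)$ if $|g_i^o(a)-g_i^o(b)|>\delta/h$. Give $i$ the weight $2^k$, where $k$ is the number of pairs chosen so far that it cuts. Let $\omega_i$ be the weights normalized to sum to $1$.

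Before each choice, more than $s/2$ representatives are unpaired. Lemma D.1, applied to the functions $\omega_i^{1/p}g_i^o$, shows that two of them satisfy

$$\sum_i\omega_i|g_i^o(a)-g_i^o(b)|^p\le C/s.$$

We choose this pair. By Markov's inequality, the total weight grows by a factor of at most $1+C(h/\delta)^p/s$. The final total weight is therefore at most $|T|\exp(Ch(h/\delta)^p)$. So each terminal cuts $O(\log^{p+1}n)$ pairs.

Call a cluster *clean for $i$* if $i$ cuts none of the pairs used to form it. On such a cluster, $g_i^o$ varies by at most $2\delta$. Each cut pair spoils at most $h$ clusters. Hence the maximal clean clusters partition $T$ into $O(\log^{p+2}n)$ parts.

Apply Prop. 3.4(a) to every cluster. The label of $i$ stores two lists:

- For every hub $z$ of every maximal clean cluster of $i$, the name of $z$ and $\rho_{G^A}(i,z)$.
- For every cluster containing $i$, the hub assigned to $i$ and the distance to it.

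Given $i$ and $j$, some maximal clean cluster of $i$ contains $j$. So a hub in the second list of $j$ appears in the first list of $i$. By Prop. 3.4(b), the sum of the two stored distances is $\approx\rho(i,j)$. ∎

### F.3 Proof for Corollary 5.1

Part (a) follows by querying all pairs. For (b), we follow Gonzalez (1985). Farthest-first traversal makes $O(kn)$ queries. Let $\hat R$ be its final estimated covering radius. The $k$ centers and a farthest vertex are at pairwise true distance at least $(1-o(1))\hat R$. Two of these $k+1$ vertices share a cluster of an optimal solution, so $\hat R\le(2+o(1))\,\mathrm{OPT}$. The true radius of the output is at most $(1+o(1))\hat R$. ∎
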